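# MATRIX RELAXATION OF PRECONDITIONED SUBSPACE ITERATION: LOCAL ACCELERATION AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the local convergence rate of the subspace iteration of Bramble, Knyazev and Pasciak can be improved by a constant matrix of relaxation parameters. The $s$ smallest eigenvalues of a symmetric positive definite operator are assumed simple, the preconditioner is fixed with reduction factor $\gamma<1$, and lower bounds $g_i$ for the gaps $1-\lambda_i/\lambda_{s+1}$ are given. The original method has the factor $1-(1-\gamma)g_s$. We construct a relaxation matrix which, for sufficiently accurate initial subspaces, gives an asymptotic factor of at most $1-\frac{1-\gamma}{1+\gamma}\sigma$, where $\sigma=\min_i(g_ig_{s+1-i})^{1/2}$. No earlier iterates are stored. We also prove that the worst case factor $\delta$ of any constant relaxation matrix satisfies $1-\delta^2\le(1-\gamma^2)\min(82s^3\sigma,4\sqrt{g_s})$. The construction is therefore optimal among these methods up to a factor $O(s^3)$, and up to a constant if the median gap is bounded away from zero.

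## 1. Introduction.

This paper concerns the simultaneous computation of the $s$ smallest eigenvalues of a symmetric positive definite operator $A$ on a real inner product space $V$ of dimension $N$. We assume that
$$\lambda_1<\dots<\lambda_s<\lambda_{s+1}\le\dots\le\lambda_N .$$
The eigenvectors $v_i$ are orthonormal in the inner product $(v,w)_A=(Av,w)$. A symmetric positive definite preconditioner $B$ is available which satisfies
$$\|I-BA\|_A\le\gamma<1 . \tag{1.1}$$
We put $\nu=(1-\gamma)/(1+\gamma)$. In this introduction, $g_i$ denotes the relative gap $1-\lambda_i/\lambda_{s+1}$ or a known lower bound for it.

Bramble, Knyazev and Pasciak [4] studied the iteration which subtracts from each Ritz vector its own preconditioned residual. They proved that, from an accurate initial subspace, the $i$th Ritz vector converges with an asymptotic factor of at most $1-(1-\gamma)g_i$. The vectors in the block can thus converge at very different speeds. With several hundred eigenvalues of an elliptic operator, the size of the application mentioned in [4], $g_1$ is close to one while $g_s$ is typically of order $1/s$. We ask whether the speed of the first vectors can be transferred to the last ones, and to what extent.

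Later work has sharpened the theory of [4], but the estimates for the last vector remain linear in $g_s$. The factor $1-(1-\gamma)g_s$ is sharp [7], [9]. Estimates which tolerate clusters are given in [12], [17], [18]. Block steepest descent chooses the next subspace from the span of the Ritz vectors and preconditioned residuals by the Rayleigh–Ritz procedure. Its sharp one step factor, uniformly in $\lambda_N$, is $(1-\nu g_s)/(1+\nu g_s)$; see [10], [11].

Faster convergence is usually obtained by keeping additional vectors, as in [1], [6], [14], or by changing the step length from one iteration to the next [16]. For quadratic minimization, Arjevani, Shalev-Shwartz and Shamir [2] showed that a broad class of stationary one step methods needs a number of steps proportional to the condition number.

We show that a subspace iteration can be accelerated without either device. We couple the residuals of the Ritz vectors numbered $i$ and $s+1-i$ through a fixed $2\times2$ matrix. The error in the faster vector then acts as a momentum variable for the slower one, and the pair converges as if its gap were $(g_ig_{s+1-i})^{1/2}$. When the lower half of the block is well separated from $\lambda_{s+1}$, this replaces $g_s$ by a multiple of $\sqrt{g_s}$. The new subspace lies in the trial space of block steepest descent, and the work per step is essentially that of [4].

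Our lower bounds show that no more elaborate coupling does much better. If only lower bounds for the gaps are known, the pairing is optimal up to a factor $O(s^3)$. In particular, each slow vector needs its own fast partner: for fixed $s$, the gain is bounded once more than half of the block is slow. This last obstruction persists when the eigenvalues are known exactly. All of our results are local. The lower bounds do not apply to methods with extra vectors or with step length schedules, which can also have a better dependence on $\gamma$.

Several ingredients have precedents. Momentum goes back to Polyak [13], and our parameters resemble those of the triple momentum method [15]. It is known that a nonsymmetric drift can equalize the decay rates of a given linear system [5], [8]. Here, however, a single $s\times s$ matrix must serve for all operators and preconditioners in a class. One of our bounds adapts Kahan's determinant argument for SOR (see [16] and also [2]). The main lower bounds count zeros by means of a phase, as in the Hermite–Biehler theorem, and combine the count with Markov's inequality.

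Section 2 defines the iterations and states the results. Section 3 studies the linearized iteration and proves the convergence estimate. The lower bounds are proved in Section 4, and Section 5 evaluates the bounds for two examples.

## 2. The relaxed subspace iteration.

Let $\Omega$ be a real $s\times s$ matrix. Given a subspace $V_s^n$ of dimension $s$, let $\lambda_1^n\le\dots\le\lambda_s^n$ be the Ritz values of $A$ on it, with $A$-orthonormal Ritz vectors $v_i^n$. Define
$$w_j^n=B(Av_j^n-\lambda_j^nv_j^n),\qquad \hat v_i^{n+1}=v_i^n-\sum_{j=1}^s\Omega_{ij}w_j^n, \tag{2.1}$$
and let $V_s^{n+1}$ be the span of the $\hat v_i^{n+1}$. The signs of the $v_i^0$ are arbitrary. Later signs are chosen so that $(v_i^{n+1},\hat v_i^{n+1})_A\ge0$. The choice $\Omega=I$ gives the method of [4].

As in [4], the error is measured by
$$\theta^n=\|Q_s^n-Q_s\|_A,$$
where $Q_s^n$ and $Q_s$ are the $A$-orthogonal projectors onto $V_s^n$ and $V_s=\operatorname{span}\{v_1,\dots,v_s\}$.

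We consider two classes of pairs $(A,B)$ satisfying the assumptions of Section 1. In both, $s$ and $\gamma$ are fixed and $N$ is arbitrary.

* For given numbers $1>g_1\ge\dots\ge g_s>0$, the class $\mathcal P$ consists of the pairs with $1-\lambda_i/\lambda_{s+1}\ge g_i$ for $i=1,\dots,s$.
* The class $\mathcal P_0$ consists of the pairs with prescribed $\lambda_1,\dots,\lambda_{s+1}$. In this case we set $g_i=1-\lambda_i/\lambda_{s+1}$, so that $\mathcal P_0\subset\mathcal P$.

We say that $\Omega$ *has the factor* $\delta\in(0,1)$ on a class if, for each pair in the class, there is a constant $C$ such that $\theta^n\le C\delta^n\theta^0$ for all $n$ whenever $\theta^0$ is sufficiently small. We write
$$\sigma=\min_{1\le i\le s}(g_ig_{s+1-i})^{1/2},\qquad m=\lceil s/2\rceil .$$
Since one of the indices $i$ and $s+1-i$ is at most $m$,
$$\sigma\ge(g_mg_s)^{1/2}. \tag{2.2}$$

The *paired iteration* is the following instance of (2.1). For $i\le s/2$, put $j=s+1-i$ and $\rho_i=1-(g_j/g_i)^{1/2}$, and set
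$$
\begin{aligned}
\hat v_j^{n+1}&=v_j^n-\frac{1+\rho_i}{1+\gamma}\,(w_i^n+w_j^n),\\
\hat v_i^{n+1}&=v_i^n-\frac{1}{1+\gamma}\,\big(w_i^n-\rho_i^2(w_i^n+w_j^n)\big).
\end{aligned}\tag{2.3}
$$
If $s$ is odd, also set $\hat v_m^{n+1}=v_m^n-w_m^n/(1+\gamma)$.

**Theorem 2.1.** *Let $(A,B)\in\mathcal P$ and $0<\epsilon<\nu\sigma$. There is a number $\theta_*>0$, depending only on $\epsilon$, $\gamma$, the $g_i$ and $\lambda_1,\dots,\lambda_{s+1}$, with the following property. If $\theta^0\le\theta_*$, then all subspaces of the paired iteration have dimension $s$, and*
$$\theta^n\le\frac{1000\,(s/\nu)^{1/2}}{\sigma\,\epsilon^4}\,(1-\nu\sigma+\epsilon)^n\,\theta^0 . \tag{2.4}$$

The next theorem shows that $\sigma$ is the right quantity.

**Theorem 2.2.** *If a matrix $\Omega$ has the factor $\delta$ on $\mathcal P$, then*
$$1-\delta^2\le82\,(1-\gamma^2)\,s^3\sigma . \tag{2.5}$$
*Moreover, for $1\le i\le m$,*
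$$1-\delta^2\le4(1-\gamma^2)\,g_i\cot^2\frac{\pi(s+2-2i)}{4s}. \tag{2.6}$$

The following bounds hold even if $\Omega$ is tuned to the exact eigenvalues.

**Theorem 2.3.** *If a matrix $\Omega$ has the factor $\delta$ on $\mathcal P_0$ or on $\mathcal P$, then*
$$1-\delta^2\le4(1-\gamma^2)\min\Big\{\sqrt{g_s},\ (g_1\cdots g_s)^{1/s},\ 112\,s^5g_m\Big\}. \tag{2.7}$$

*Remark 2.1.* Lemma 3.1 of [4] states that $0\le1-\lambda_i/\lambda_i^n\le(\theta^n)^2$ when $\theta^n<1$. Thus (2.4) also bounds the errors in all the Ritz values. Neither (2.4) nor $\theta_*$ depends on $N$ or $\lambda_N$, and $B$ need not commute with $A$. As in [4], $\theta_*$ does depend on the separation of the first $s+1$ eigenvalues.

*Remark 2.2.* A step of (2.3) uses the same applications of $A$ and $B$, and a Rayleigh–Ritz problem of the same size, as the method of [4]. The price of the acceleration is that the first eigenvectors give up their faster individual rates.

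*Remark 2.3.* The bound (2.7) on $\mathcal P_0$ remains true if $\Omega$ is a continuous function of the current Ritz values. Lemma 3.1 below then holds with the matrix $\Omega(\lambda_1,\dots,\lambda_s)$ and a remainder $o(\|z\|)$, which is all that the lower bounds use.

*Remark 2.4.* We do not know whether the factor $s^3$ in (2.5) can be removed. On the smaller class $\mathcal P_0$, our bounds determine the order of the best rate when $s=2$, when $g_m$ is bounded away from zero, and, for fixed $s$, when $g_m/g_s$ is bounded. We do not determine it in general.

The theorems combine with (2.2) and the inequality $1-\gamma^2\le4\nu$ to give the following statement.

**Corollary 2.1.** *Let $\delta_*$ be the infimum of the factors of all matrices $\Omega$ on the class considered. On $\mathcal P$,*
$$\nu\sigma\le1-\delta_*\le328\,s^3\nu\sigma .$$
*On both $\mathcal P$ and $\mathcal P_0$,*
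$$\nu\sqrt{g_mg_s}\le1-\delta_*\le16\,\nu\min\{\sqrt{g_s},\,112\,s^5g_m\}.$$

Hence the best rate is of exact order $(1-\gamma)\sqrt{g_s}$, uniformly in $s$, if $g_m$ is bounded away from zero. For fixed $s$, the gain over the rate $(1-\gamma)g_s$ of [4] is unbounded if and only if $g_m/g_s$ is unbounded.

## 3. Properties of the linearized iteration.

For $z=(z_1,\dots,z_s)$ with $z_i\in V_s^\perp$, put
$$\|z\|^2=\sum_i\|z_i\|_A^2,\qquad V(z)=\operatorname{span}\{v_1+z_1,\dots,v_s+z_s\}.$$
The subspaces of dimension $s$ whose gap $\theta$ to $V_s$ is less than one are exactly the subspaces $V(z)$. The linear map $v_i\mapsto z_i$ has operator norm $\theta(1-\theta^2)^{-1/2}$ and Hilbert–Schmidt norm $\|z\|$. Therefore
$$\theta\le\|z\|\le\sqrt s\,\theta\,(1-\theta^2)^{-1/2}. \tag{3.1}$$

On $V_s^\perp$, define $T=(I-Q_s)BA$ and $D_j=I-\lambda_jA^{-1}$. These operators are symmetric in $(\cdot,\cdot)_A$, and for a pair in $\mathcal P$,
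$$(1-\gamma)I\le T\le(1+\gamma)I,\qquad g_jI\le D_j\le I .$$
Let
$$(Lz)_i=z_i-\sum_{j=1}^s\Omega_{ij}\,TD_jz_j . \tag{3.2}$$

**Lemma 3.1.** *There are positive constants $c_0$ and $C_0$, depending only on $\Omega$ and $\lambda_1,\dots,\lambda_{s+1}$, with the following property. Suppose that $V_s^n=V(z)$ with $\|z\|\le c_0$, and that $(v_i^n,v_i)_A>0$ for all $i$. Then $V_s^{n+1}=V(z')$ with*
$$\|z'-Lz\|\le C_0\|z\|^2,$$
*and $(v_i^{n+1},v_i)_A>0$ for all $i$. Moreover, if $\Omega$ has the factor $\delta$ on a class containing $(A,B)$, then the spectral radius of $L$ is at most $\delta$.*

*Proof.* In the basis $v_i+z_i$, the matrices of the Ritz problem are
$$(v_i+z_i,v_j+z_j)_A=\delta_{ij}+O(\|z\|^2),\qquad (v_i+z_i,v_j+z_j)=\delta_{ij}/\lambda_i+O(\|z\|^2).$$
Since $\lambda_1,\dots,\lambda_s$ are distinct, perturbation theory for this $s\times s$ problem gives
$$\lambda_i^n=\lambda_i+O(\|z\|^2),\qquad v_i^n=v_i+z_i+O(\|z\|^2).$$
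We have $\|A^{-1}\|_A=1/\lambda_1$ and $\|BA\|_A\le2$. Thus
$$w_j^n=BA(v_j^n-\lambda_j^nA^{-1}v_j^n)=BAD_jz_j+O(\|z\|^2),$$
and so
$$Q_s\hat v_i^{n+1}=v_i+O(\|z\|),\qquad (I-Q_s)\hat v_i^{n+1}=(Lz)_i+O(\|z\|^2).$$
A change of basis with matrix $I+O(\|z\|)$ turns the $\hat v_i^{n+1}$ into vectors $v_i+z_i'$ with $z'=Lz+O(\|z\|^2)$. The new Ritz vectors are $\pm v_i+O(\|z\|)$, and the sign rule selects the plus sign. All constants have the stated dependence.

For the last assertion, start from $V(tz)$ and fix $n$. Then $V_s^n=V(tL^nz+o(t))$ as $t\to0$. By (3.1) and the definition of a factor, $\|L^nz\|\le\sqrt s\,C\delta^n\|z\|$. This holds for all $n$ and $z$, which proves the assertion. ∎

The next lemma treats one pair in (2.3). The operators in it need not commute.

**Lemma 3.2.** *Let $0<\kappa\le1$, $0<\eta\le1$ and $\rho=1-\kappa$. Let $D$ and $H$ be Hermitian operators on a finite dimensional space with*
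$$\kappa^2\eta I\le D\le I,\qquad \eta I\le H\le I,$$
*and define*
$$K(x,y)=\big((1+\rho)(Dx+Hy),\ Hy-\rho^2(Dx+Hy)\big).$$
*Then, for $0<e\le\kappa\eta$ and all $n\ge0$,*
$$\|(I-K)^n\|\le60\,\kappa^{-1}e^{-4}\,(1-\kappa\eta+e)^n .$$

*Proof.* For the moment let $e>0$ be arbitrary, and let $\omega$ lie on the circle $|1-\omega|=1-\kappa\eta+e$. For $h\in[\eta,1]$,
$$|\omega-h|\ge|1-\omega|-(1-h)=h-\kappa\eta+e\ge\rho h+e . \tag{3.3}$$
Define
$$\phi(\omega,h)=\omega+\frac{\rho^2h\omega}{\omega-h}=\omega+\rho^2h+\frac{\rho^2h^2}{\omega-h}=(1-\rho^2)\omega+\frac{\rho^2\omega^2}{\omega-h}. \tag{3.4}$$
Eliminating $y$ shows that the equation $(\omega-K)(x,y)=(f,k)$ is equivalent to
$$(\omega-H)y=k+\frac{\rho^2}{1+\rho}(f-\omega x), \tag{3.5}$$
$$\big(\phi(\omega,H)-(1+\rho)D\big)x=f+H(\omega-H)^{-1}\big((1+\rho)k+\rho^2f\big). \tag{3.6}$$
Fix a unit vector $u$ and set
$$\chi(\omega)=\big((\phi(\omega,H)-(1+\rho)D)u,u\big).$$
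We bound $|\chi|$ from below on the circle.

By the second form in (3.4),
$$\operatorname{Im}\phi(\omega,h)=\Big(1-\frac{\rho^2h^2}{|\omega-h|^2}\Big)\operatorname{Im}\omega .$$
By (3.3), the factor in parentheses is at least $e/(1+e)$, and $|\partial\phi/\partial\omega|\le2$. The spectral theorem for $H$ now gives
$$|\chi(\omega)|\ge\frac{e}{1+e}\,|\operatorname{Im}\omega|,\qquad |\chi'(\omega)|\le2 . \tag{3.7}$$

The circle meets the real axis at $\omega_+=2-\kappa\eta+e$ and $\omega_-=\kappa\eta-e$. Since $\phi(\omega_+,h)\ge\omega_+\ge1+\rho+e$, we have $\chi(\omega_+)\ge e$. Since $\omega_-<h$ and $1-\rho^2=(1+\rho)\kappa$, the third form in (3.4) gives
$$\chi(\omega_-)\le(1+\rho)\kappa(\kappa\eta-e)-(1+\rho)\kappa^2\eta\le-\kappa e .$$
Every $\omega$ on the circle is joined to $\omega_+$ or $\omega_-$ by an arc of length at most $\frac\pi2|\operatorname{Im}\omega|$. By (3.7),
$$|\chi(\omega)|\ge\kappa e-\pi|\operatorname{Im}\omega|\ge\kappa e-\pi\frac{1+e}{e}|\chi(\omega)|,$$
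that is,
$$|\chi(\omega)|\ge\frac{\kappa e^2}{e+\pi(1+e)}. \tag{3.8}$$
As $u$ is arbitrary, the operator on the left of (3.6) is invertible for every $e>0$. Hence the spectral radius of $I-K$ is at most $1-\kappa\eta$.

Now let $e\le\kappa\eta$ and $\|f\|^2+\|k\|^2=1$. The right side of (3.8) is at least $\kappa e^2/8$, and the right side of (3.6) has norm at most $4/e$. Therefore $\|x\|\le32\kappa^{-1}e^{-3}$. Using $|\omega|\le3$ and $\rho^2/(1+\rho)\le1/2$ in (3.5), we get $\|y\|\le50\kappa^{-1}e^{-4}$. Thus
$$\|(\omega-K)^{-1}\|\le60\,\kappa^{-1}e^{-4}$$
on the circle. Its radius is at most one, and Cauchy's formula for $(I-K)^n$ gives the lemma. ∎

*Proof of Theorem 2.1.* Put $S=T/(1+\gamma)$, so that $\nu I\le S\le I$. For the paired iteration, $L$ splits into blocks belonging to the pairs $(i,j)$. In the variables $x=S^{-1/2}z_j$ and $y=S^{-1/2}z_i$, such a block is the operator $I-K$ of Lemma 3.2 with
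$$D=S^{1/2}D_jS^{1/2},\qquad H=S^{1/2}D_iS^{1/2},\qquad \eta=\nu g_i,\qquad \kappa=(g_j/g_i)^{1/2}.$$
Here $\kappa^2\eta=\nu g_j$, $\kappa\eta\ge\nu\sigma$ and $\kappa\ge\sigma$. For odd $s$, the remaining block becomes a symmetric operator of norm at most $1-\nu g_m\le1-\nu\sigma$.

Let $q=1-\nu\sigma+\epsilon/2$. For each pair, apply Lemma 3.2 with $e=q-1+\kappa\eta\ge\epsilon/2$. The change of variables has condition number at most $\nu^{-1/2}$, so
$$\|L^n\|\le C_1q^n,\qquad C_1=960\,\nu^{-1/2}\sigma^{-1}\epsilon^{-4}.$$
The norm $|||z|||=\sup_{n\ge0}q^{-n}\|L^nz\|$ then satisfies
$$\|z\|\le|||z|||\le C_1\|z\|,\qquad |||Lz|||\le q\,|||z||| .$$

Choose the signs of the $v_i$ to agree with those of the $v_i^0$. This is possible for small $\theta^0$ and does not change $L$. By Lemma 3.1, if $|||z|||\le r=\min\{c_0,\epsilon/(2C_0C_1)\}$, then
$$|||z'|||\le q\,|||z|||+C_0C_1\|z\|^2\le(1-\nu\sigma+\epsilon)\,|||z||| .$$
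Take $\theta_*=\min\{1/4,\ r/(2\sqrt s\,C_1)\}$. By (3.1), the initial $z$ satisfies $|||z|||\le1.04\sqrt s\,C_1\theta^0\le r$. Induction and (3.1) give (2.4). ∎

## 4. Lower bounds.

Throughout this section, $\Omega$ has the factor $\delta$ on $\mathcal P$ or on $\mathcal P_0$. We write $G=\operatorname{diag}(g_1,\dots,g_s)$, and $\imath$ for the imaginary unit.

A matrix $X=\operatorname{diag}(x_1,\dots,x_s)$ is *admissible for $\mathcal P$* if $1\ge x_1\ge\dots\ge x_s$ and $x_i\ge g_i$ for all $i$. It is *admissible for $\mathcal P_0$* if $X=(1-t)I+tG$ for some $t\in[0,1]$. Matrices of the second kind are also admissible for $\mathcal P$.

The first lemma removes the preconditioner from the problem.

**Lemma 4.1.** *There is a number $\delta_0\in[0,1)$ with $1-\delta^2=(1-\gamma^2)(1-\delta_0^2)$ such that, for every admissible $X$, all eigenvalues $\omega$ of $\Omega X$ satisfy $|1-\omega|\le\delta_0$.*

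*Proof.* Take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_{s+1},\mu,\mu)$ with $\mu\ge\lambda_{s+1}$, and choose $B$ so that $BA=\operatorname{diag}(1,\dots,1,1-\gamma,1+\gamma)$. By (3.2), $L$ has invariant subspaces on which it acts as
$$I-(1\pm\gamma)\Omega X,\qquad X=\operatorname{diag}(1-\lambda_i/\mu).$$
For $\mathcal P_0$, let $\mu=\lambda_{s+1}/t$. For $\mathcal P$, let $\lambda_i=1-x_i$ and $\mu=\lambda_{s+1}=1$, where $1>x_1>\dots>x_s$. In each case we obtain a dense set of admissible matrices. Lemma 3.1 and continuity show that, for every admissible $X$,
$$|1-c\,\omega|\le\delta\qquad\text{for }c=1\pm\gamma .$$
Write this as $c|\omega|^2-2\operatorname{Re}\omega+(1-\delta^2)/c\le0$ and average over the two values of $c$. The result is
$$|1-\omega|^2\le1-\frac{1-\delta^2}{1-\gamma^2}.\qquad∎$$

Put $\alpha=1-\delta_0$, $\beta=1+\delta_0$ and $\tau=\alpha/\beta$. The eigenvalues of $\Omega X$ lie in the disk with diameter $[\alpha,\beta]$, and
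$$1-\delta^2=(1-\gamma^2)\beta^2\tau\le4(1-\gamma^2)\,\tau . \tag{4.1}$$
It remains to bound $\tau$. For admissible $X$ and $y>0$, define
$$P=\det(I+\imath y\,\Omega X),\qquad \Theta=\sum_\omega\arg(1+\imath y\omega),$$
where $\omega$ runs over the eigenvalues of $\Omega X$ with multiplicity. Each number $1+\imath y\omega$ has positive imaginary part, and its argument is taken in $(0,\pi)$. Thus $P\ne0$, and $\Theta$ is an argument of $P$ which depends continuously on $(X,y)$.

**Lemma 4.2.** *For admissible $X$ and $y>0$,*
$$s\arctan(\alpha y)\le\Theta\le s\arctan(\beta y).$$

*Proof.* Let $\psi=\arg(1+\imath y\omega)+\arg(1+\imath y\bar\omega)$. It lies in $(0,2\pi)$ and is an argument of $1-y^2|\omega|^2+2\imath y\operatorname{Re}\omega$. Hence $\psi\in(0,\pi)$ and
$$\cot\psi=\frac1{2y\operatorname{Re}\omega}-\frac y2\,\frac{|\omega|^2}{\operatorname{Re}\omega}.$$
Both $\operatorname{Re}\omega$ and $|\omega|^2/\operatorname{Re}\omega=1/\operatorname{Re}(1/\omega)$ belong to $[\alpha,\beta]$. For the second, note that $1/\omega$ lies in the disk with diameter $[1/\beta,1/\alpha]$. It follows that $2\arctan(\alpha y)\le\psi\le2\arctan(\beta y)$. The spectrum is symmetric under conjugation, so the sum of $\psi$ over all $\omega$ is $2\Theta$. ∎

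We use two classical facts [3]. Let $p$ be a real polynomial of degree at most $k$ with $|p|\le M$ on $[0,1]$. Markov's inequality states that $|p'|\le2k^2M$ on $[0,1]$. Chebyshev's inequality states that $|p(t)|\le M\,T_k(2t-1)$ for $t\ge1$, where $T_k$ is the Chebyshev polynomial.

**Lemma 4.3.** *Let $h$ be a real linear combination of $u^{-1},\dots,u^{-k}$, and let $0<a<b$. If $0<h(u)\le c\,h(b)$ on $[a,b]$, then $b\le2ck^2a$.*

*Proof.* The polynomial $p(t)=h(a/t)$ has degree at most $k$ and vanishes at zero. Let $M>0$ be the maximum of $|p|$ on $[0,1]$. By Markov's inequality, $|p|\le2k^2Ma/b$ on $[0,a/b]$. By the hypothesis, $|p|\le2ck^2Ma/b$ on $[a/b,1]$. Since $c\ge1$, we get $M\le2ck^2Ma/b$. ∎

*Proof of Theorem 2.2.* We first prove (2.6). Let $i\le m$, $R=\tau/g_i$ and $\varepsilon=1/(\beta\sqrt R)$. For $\varepsilon\le y\le\varepsilon/g_i$, take the admissible matrix
$$X=\operatorname{diag}\big(I_{i-1},\ (\varepsilon/y)I_{s+1-i}\big).$$
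Only $i-1$ entries of $yX$ depend on $y$, so $P$ is a polynomial in $y$ of degree at most $i-1$. Its argument therefore changes by at most $(i-1)\pi$ over the interval. Lemma 4.2 at the two endpoints gives
$$s\big(\arctan R^{1/2}-\arctan R^{-1/2}\big)\le(i-1)\pi .$$
The two arctangents add up to $\pi/2$. Hence
$$\tau\le g_i\cot^2\frac{\pi(s+2-2i)}{4s}\le\frac{16}{\pi^2}\,s^2g_i, \tag{4.2}$$
and (2.6) follows from (4.1).

For (2.5), it suffices by (4.1) to show that
$$\tau\le\frac{64}{\pi}\,s^3(g_ig_j)^{1/2}\qquad\text{for }i\le m,\quad j=s+1-i . \tag{4.3}$$
Put $U=g_i/g_j$. If $U\le8s^2$, then $g_i\le\sqrt8\,s\,(g_ig_j)^{1/2}$ and (4.3) follows from (4.2). Suppose then that $U>8s^2$, so that $i\le s/2$, and that (4.3) is false. We construct a curve of admissible matrices along which $\operatorname{Re}P^2$ has too many zeros.

Let $n_1=i-1$, $n_2=j-i$ and $n_3=i$. These numbers add up to $s$, and
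$$2n_1+n_2=s-1 . \tag{4.4}$$
Put $\varepsilon=1/(16\beta s^2)$. For $1\le u\le U$, define
$$\varphi(u)=1-(1-g_i)\frac uU,\qquad X=\operatorname{diag}\Big(I_{n_1},\ \varphi I_{n_2},\ \frac\varphi uI_{n_3}\Big),\qquad y=\frac{\varepsilon\sqrt u}{\varphi}.$$
This $X$ is admissible, because $1\ge\varphi\ge g_i$ and $\varphi\ge\varphi/u\ge g_j$.

For $u\le4s^2$ we have $\varphi\ge1/2$, and so $\beta y\le1/(4s)$. Thus $|P^2-1|\le\exp(1/2)-1<2/3$. With Lemma 4.2, this gives
$$\Theta\le\tfrac14\quad\text{and}\quad\tfrac13\le\operatorname{Re}P^2\le\tfrac53\qquad\text{for }1\le u\le4s^2 . \tag{4.5}$$
At $u=U$ we have $y=\varepsilon(g_ig_j)^{-1/2}$. Since (4.3) is false, $\alpha y>4s/\pi$ there, and Lemma 4.2 gives $\Theta>s\pi/2-\pi/4$. Consequently $\Theta$ takes each of the values $(2l-1)\pi/4$, $l=1,\dots,s$. So $\operatorname{Re}P^2=|P|^2\cos2\Theta$ has $s$ distinct zeros $r_1,\dots,r_s$ in $(4s^2,U)$.

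We next count degrees. We have
$$yX=\varepsilon\operatorname{diag}\big(\varphi^{-1}u^{1/2}I_{n_1},\ u^{1/2}I_{n_2},\ u^{-1/2}I_{n_3}\big).$$
Expanding $P$ in the principal minors of $\Omega$ shows that $P^2$ is a real linear combination of the terms
$$\imath^{\,k_1+k_2+k_3}\,\varphi^{-k_1}u^{(k_1+k_2-k_3)/2},\qquad 0\le k_l\le2n_l .$$
Only terms with $k_1+k_2+k_3$ even contribute to the real part. Since $\varphi$ is affine, $\varphi^{2n_1}\operatorname{Re}P^2$ is a Laurent polynomial in $u$ with exponents between $-n_3$ and $2n_1+n_2$. By (4.4), the function
$$h(u)=W(u)\operatorname{Re}P^2,\qquad W(u)=\frac{\varphi(u)^{2n_1}}{\prod_{l=1}^s(1-u/r_l)},$$
is a linear combination of $u^{-1},\dots,u^{-i}$.

The zero $u_*$ of $\varphi$ exceeds $U$, and $2n_1<s$. Hence, on $[1,4s^2]$, $W$ is positive and
$$\frac{W'}{W}=\sum_{l=1}^s\frac1{r_l-u}-\frac{2n_1}{u_*-u}>0 .$$
By (4.5), $0<h(u)\le5h(4s^2)$ on this interval. Lemma 4.3 gives $4s^2\le10\,i^2$, which contradicts $i\le s/2$. This proves (4.3) and the theorem. ∎

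*Proof of Theorem 2.3.* We use only the matrices $(1-t)I+tG$, and bound $\tau$ by each of the three quantities in (2.7).

Let $E(t)=I-\Omega((1-t)I+tG)$. The trace of $E(t)^n$ is a polynomial in $t$ of degree at most $n$, bounded by $s\delta_0^n$ on $[0,1]$. At $t_*=1/(1-g_s)$, Chebyshev's inequality gives
$$|\operatorname{tr}E(t_*)^n|\le s\,\delta_0^n\Big(\frac{1+\sqrt{g_s}}{1-\sqrt{g_s}}\Big)^n .$$
The upper limit of the $n$th root of the left side is the spectral radius of $E(t_*)$. This is at least one, because $(1-t_*)I+t_*G$ is singular. Thus $\delta_0\ge(1-\sqrt{g_s})/(1+\sqrt{g_s})$, that is, $\tau\le\sqrt{g_s}$.

Next, Lemma 4.1 gives $0<\det\Omega\le\beta^s$ and $\det(\Omega G)\ge\alpha^s$. Hence $\tau^s\le g_1\cdots g_s$.

For the third bound, put $\varepsilon=1/(2\beta s)$ and $b=\tau/(8s^2)$. For $u>0$, take
$$X=\frac{uI+G}{1+u},\qquad y=\frac{\varepsilon(1+u)}u,$$
so that $yX=\varepsilon(I+G/u)$. Then
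$$F(u)=u^s\operatorname{Re}\big((1-\imath)\,\imath^{-s}P\big)$$
is a real polynomial of degree at most $s$. It vanishes whenever $\Theta=s\pi/2-\pi/4-l\pi$ with $l$ an integer.

For $u\le b$ we have $\alpha y\ge4s$, so $\Theta\ge s\pi/2-1/4$ by Lemma 4.2. As $u\to\infty$, $\Theta$ tends to a limit which is at most $1/2$. The values $l=0,\dots,m-1$ therefore all occur, and $F$ has distinct zeros $r_1,\dots,r_m>b$. With $k=s+1-m$, it follows that
$$h(u)=\frac{u^{-k}F(u)}{\prod_{l=1}^m(1-u/r_l)}$$
is a linear combination of $u^{-1},\dots,u^{-k}$.

Write $P=\det(\imath y\Omega X)\,Z$ with $Z=\prod_\omega\big(1+(\imath y\omega)^{-1}\big)$. Then
$$\frac{h(u)}{\varepsilon^s\det\Omega}=\operatorname{Re}\big((1-\imath)Z\big)\cdot\prod_{l=m}^s\Big(1+\frac{g_l}u\Big)\cdot\frac{\prod_{l<m}(u+g_l)}{\prod_{l=1}^m(1-u/r_l)} .$$
Suppose that $sg_m<b$, and let $sg_m\le u\le b$. Then $|Z-1|\le\exp(1/4)-1$, so the first factor lies in $[0.59,1.41]$. The second lies in $[1,\exp(1)]$. The third is positive and increasing. Thus $0<h(u)\le7h(b)$, and Lemma 4.3 gives $b\le14s^3g_m$. This inequality is trivial if $b\le sg_m$. In either case $\tau\le112s^5g_m$, and (4.1) completes the proof. ∎

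## 5. Examples.

The numbers in this section are evaluations of the bounds, not results of numerical experiments.

We first take $\lambda_i=(i\pi)^2$ for $i\le s+1$, the eigenvalues of $-u''$ on $(0,1)$ with Dirichlet conditions. With $t=i/(s+1)$ and $p=t(1-t)$, we have $g_i=1-t^2$ and $g_ig_{s+1-i}=p(2+p)$. The minimum is attained at $i=1$, so
$$g_s=\frac{2s+1}{(s+1)^2},\qquad \sigma=(g_1g_s)^{1/2}\ge\frac{\sqrt{2s}}{s+1}.$$
For fixed $\gamma$, the method of [4] asymptotically needs on the order of $s$ steps per digit in the worst case. The paired iteration needs $O(\sqrt s)$ steps, and by Theorem 2.3 no matrix $\Omega$ improves this order. The table lists $\log10/\log(1/\delta)$, rounded to the nearest integer, for $s=400$.

| Source of the factor | $\delta$ | $\gamma=1/10$ | $\gamma=2/3$ |
|---|---|---|---|
| Method of [4] | $1-(1-\gamma)g_s$ | 512 | 1386 |
| Steepest descent estimate [10], [11] | $(1-\nu g_s)/(1+\nu g_s)$ | 282 | 1156 |
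| Paired iteration, Theorem 2.1 | $1-\nu\sigma$ | 39 | 162 |
| Lower bound for every $\Omega$, Theorem 2.3 | $(1-4(1-\gamma^2)\sqrt{g_s})^{1/2}$ | 14 | 27 |

More generally, suppose that the eigenvalues are simple and obey a Weyl law $\lambda_i\sim c\,i^{2/d}$. Then $g_m\to1-2^{-2/d}$ as $s\to\infty$. By Corollary 2.1, for large $s$ the best rate is $(1-\gamma)\sqrt{g_s}$ up to constants depending only on $d$, and the paired iteration attains this order.

The second example shows the threshold at one half of the block. Let $0<g<1/2$, and consider the class $\mathcal P$ in which the last $k$ of the numbers $g_i$ equal $g$ and the others equal $1/2$.

* If $1\le k\le s/2$, then $\sigma=\sqrt{g/2}$, and Corollary 2.1 gives $\nu\sqrt{g/2}\le1-\delta_*\le16\nu\sqrt g$.
* If $k>s/2$, then $\sigma=g$. Theorem 2.1, and (2.6) with $i=s+1-k$, give
$$\nu g\le1-\delta_*\le16\,\nu g\,\cot^2\frac{\pi(2k-s)}{4s}.$$

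For fixed $s$ and $g\to0$, one additional slow eigenvalue at the threshold therefore changes the best rate from order $\sqrt g$ to order $g$. For $k\ge3s/4$ the squared cotangent is less than $6$. In that case the rate of [4] is optimal among all the iterations (2.1) up to an absolute constant.
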